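\documentclass[aps,pre,groupedaddress]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\sgn{\mathrm{sgn}}
\def\tr{\mathrm{tr}\,}
\def\E{\mathbb{E}}
\def\vp{\varphi}
\def\ve{\varepsilon}

\begin{document}

\title{A trace formula for the attractors of randomly connected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the limit cycles of $n$ binary neurons that are updated synchronously and coupled by a matrix $J$ with independent Gaussian entries. We prove that the statistics of the short cycles are determined by the spectrum of $J$. Given the eigenvalues, the numbers of cycles of fixed lengths, counted up to sign reversal, are asymptotically independent Poisson variables. Their means are explicit reciprocal determinants, which fluctuate from one network to another. For lengths that diverge but stay below $n^\theta$, with $\theta<1/6$, we prove that the cycle counts follow the law of a random map with reversal symmetry. In this range the number of attractors of length at most $L$ is $\frac32\ln L$, with Gaussian fluctuations of variance $\frac52\ln L$. A typical network therefore has a diverging number of attractors, and some of them have polynomial length. The exponentially long cycles predicted by mean-field theory remain outside the range of our results.
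\end{abstract}
\maketitle

\section{Introduction}

Threshold neurons with random, non-reciprocal synapses produce complicated recurrent activity without any design. When the neurons are binary and are updated together, every trajectory ends on a cycle. The first questions about such a network are how many cycles it has and how long they are.

The accepted answers come from simulations~\cite{GRY,Nutzel} and from an approximation that treats the overlap of two states as a Markov chain~\cite{BP,TH}. In this picture the cycles are distributed as in a random map with reversal symmetry. There are on average $\frac32\ln L$ attractors of length at most $L$, up to a cutoff that is exponentially large in $n$. Toyoizumi and Huang~\cite{TH} estimated the cutoff as $e^{0.23n}$, which gives about $0.34n$ attractors in all. One input of their theory is that a given state returns to itself after $l$ steps with probability close to $2^{-n}$. They confirmed this numerically for large $l$ and observed that it is inaccurate for small $l$.

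Mean numbers of cycles of fixed length have been computed by saddle-point methods~\cite{GRY,Schreck,Hwang}. Hwang et al.~\cite{Hwang}, working without self-couplings, found corrections of order one for short cycles. They conjectured that the saddle point with vanishing overlaps dominates at every length in the fully asymmetric case. These results are averages over networks. They do not say which networks possess a cycle of a given length, or whether a typical one does. Asymmetric networks with very many long cycles can be designed~\cite{Kumar}, but we know of no earlier proof that the number of attractors of a typical random network is unbounded.

In this work we determine the distribution of the cycle counts, with no Markov approximation. Let $N_l^\ve$, with $\ve=\pm1$, count the cycles that first return to $\ve$ times their starting state after $l$ steps, a cycle being identified with its sign reversal. Our main result is that for fixed $l$ and large $n$, given the eigenvalues of $J$, this count is a Poisson variable with mean
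\begin{equation}\label{eq:main}
\Lambda_l^\ve=\frac{1-g^{2l}}{2l\,\bigl|\det(I-\ve g^lJ^l)\bigr|},\qquad g=\sqrt{2/\pi}.
\end{equation}

Our contributions are the following. First, we evaluate all joint factorial moments of the counts for total length up to $n^\theta$, $\theta<1/6$. For couplings that include the diagonal, this proves the dominance of the zero-overlap saddle point and gives the return probability of Ref.~\cite{TH} in closed form in that range. Second, we prove Eq.~(\ref{eq:main}), together with the conditional independence of different counts. The formula shows that short cycles do not follow the random-map law, and it identifies the feature of an individual network that controls them. It also holds when reciprocal couplings have a correlation of order $1/n$. Third, we prove the random-map law for lengths that diverge but stay below $n^\theta$. It follows that a typical network has at least $(\frac14-o(1))\ln n$ attractors, and one of length at least $n^{1/6-o(1)}$.

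Several tools are borrowed. Explaining the fluctuations of a count by short loops of the disorder is the idea of small subgraph conditioning~\cite{RW,Janson}, and it also appears in the high-temperature Sherrington--Kirkpatrick model~\cite{ALR}. We use the limit theorem of Bordenave, Chafa\"\i\ and Garc\'\i a-Zelada~\cite{BCG} for the characteristic polynomial of $J$, and a multiplicative form of Lindeberg's replacement method~\cite{Chatterjee}. Determinants like the one in Eq.~(\ref{eq:main}) are familiar from trace formulas for smooth maps~\cite{Ruelle}, although the map studied here has no derivative.

Section~\ref{Model} defines the network. Section~\ref{Theory} gives the moments of the cycle counts, and Sec.~\ref{Spec} finds the mark that a cycle leaves on the spectrum. The limit theorems are stated and proved in Sec.~\ref{Att}, and Sec.~\ref{Conc} concludes. The estimates behind Sec.~\ref{Theory} are proved in the appendices.

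\section{Model definition}\label{Model}

A state $\sigma\in\{\pm1\}^n$ is mapped to
\begin{equation}
F(\sigma)=\sgn(J\sigma),
\end{equation}
where the sign is taken in each coordinate. All $n^2$ entries of $J$, including the diagonal ones, are independent Gaussian variables of mean $0$ and variance $1/n$. Almost surely no input vanishes, so $F(-\sigma)=-F(\sigma)$.

A \emph{loop of type} $(l,\ve)$ is a set $\{\pm\sigma_1,\dots,\pm\sigma_l\}$ of $2l$ distinct states such that $F(\sigma_t)=\sigma_{t+1}$ for $t<l$ and $F(\sigma_l)=\ve\sigma_1$. We write $N_l^\ve$ for the number of such loops. A loop of type $(l,+)$ consists of two attractors of length $l$, and a loop of type $(l,-)$ is one attractor of length $2l$. The number of attractors of length at most $L$ is therefore
\begin{equation}
\mathcal N(L)=2\sum_{l\le L}N_l^++\sum_{l\le L/2}N_l^-.
\end{equation}

Two standard Gaussian variables with correlation $q$ have signs with correlation $\vp(q)=(2/\pi)\arcsin q$. The constant $g$ is the mean absolute value of a standard Gaussian variable, and $g^2=\vp'(0)$.

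We denote by $\mathcal G$ the $\sigma$-field of events that are invariant under $J\mapsto O^TJO$ for all orthogonal $O$. The eigenvalues and singular values of $J$ are $\mathcal G$-measurable. Throughout, $n$ is large. The positive constants $c$ and $C$ may change from line to line, and may depend on the parameters $\theta$ and $\omega$ introduced below. We use the inequalities of Chernoff, Hoeffding and Bernstein in their standard forms~\cite{BLM}.

\section{Mean-field analysis}\label{Theory}

To isolate the role of the spectrum, we count loops simultaneously in two networks with the same eigenvalues. Divide the neurons into \emph{blocks} of two, with one block of a single neuron if $n$ is odd. Let $U_\omega$ be the orthogonal matrix that rotates every two-neuron block by the angle $\omega$ and fixes the single neuron. The second network has coupling matrix $U_\omega^TJU_\omega$. Multiplying its states by $U_\omega$, we regard it as the map $x\mapsto U_\omega\sgn(U_\omega^TJx)$ on the rotated cube $U_\omega\{\pm1\}^n$.

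Fix $\omega\in(0,\pi/2)$. A \emph{pattern} is a finite list of types $(l_a,\ve_a)$, each assigned to one of the two networks. Put $M=\sum_al_a$, and divide $\{1,\dots,M\}$ into consecutive intervals of lengths $l_a$. Each index $t$ receives the \emph{frame} $U_t\in\{I,U_\omega\}$ of its interval. Let $S$ be the $M\times M$ signed permutation matrix that acts on the basis vectors $e_1,\dots,e_{l_a}$ of interval $a$ by
\[
Se_t=e_{t+1}\quad(t<l_a),\qquad Se_{l_a}=\ve_ae_1 .
\]

A \emph{configuration} is an $n\times M$ matrix $X$ with columns $x_t\in U_t\{\pm1\}^n$. The \emph{output} of an $n\times M$ matrix $H$ with columns $h_t$ is the configuration with columns $U_t\sgn(U_t^Th_t)$. We say that $X$ is \emph{realized} if no two of its columns agree up to sign and the output of $JX$ is $XS$. Let $Z$ be the number of realized configurations. A loop of type $(l,\ve)$ has $2l$ starting points, so
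\begin{equation}\label{eq:Z}
\frac{Z}{\prod_a2l_a}=\#\{\text{ordered lists of distinct loops that match the pattern}\}.
\end{equation}
The right side is a product of falling factorials of the counts. Thus the averages $\E Z$ give all joint factorial moments.

The overlaps of a configuration form the matrix $A(X)=X^TX/n-I$, which is symmetric with zero diagonal. We identify such matrices with vectors in $\mathbb R^D$, $D=M(M-1)/2$, and set
\[
\langle A,A'\rangle=\sum_{s<t}A_{st}A'_{st},\quad |A|^2=\langle A,A\rangle,\quad
\|A\|_1=\sum_{s,t}|A_{st}|,\quad \|A\|_\infty=\max_{s,t}|A_{st}|.
\]
Note that $\|A\|_1\le2M|A|$. One time step acts on overlaps by
\[
TA=S^TAS,\qquad A(XS)=TA(X).
\]
The map $T$ is a signed permutation of the $D$ coordinates, so it preserves all three norms.

Let $P_A$ be the law of the output $X'$ when the rows of $H$ are independent centered Gaussian vectors with covariance $I+A$. Under $P_A$ the blocks of rows of $X'$ are independent, and $P_0$ is uniform on the $2^{nM}$ configurations. Since the rows of $JX$ have covariance $I+A(X)$,
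\begin{equation}\label{eq:sum}
\E Z=\sum_{X:\ \|A(X)\|_\infty<1}P_{A(X)}(XS)
=\sum_{A:\ \|A\|_\infty<1}P_A\bigl(A(X')=TA\bigr).
\end{equation}
For two states of the same network, the law of $A(X')$ under $P_A$ is the transition probability $W$ of Ref.~\cite{TH}. In Eq.~(\ref{eq:sum}) its many-state version is used for a single step, and no approximation is involved.

\begin{proposition}\label{prop:mean}
Fix $\theta<1/6$ and $\omega\in(0,\pi/2)$. Put $R=M\ln n$ and $\delta=R^3/\sqrt n$. Uniformly over patterns with $M\le n^\theta$,
\begin{equation}\label{eq:EZ}
\E Z=\frac{1+O(\delta)}{\det(I-g^2T)}.
\end{equation}
Configurations with $|A(X)|>R/\sqrt n$ contribute a fraction $O(e^{-cR^2})$ of $\E Z$.
\end{proposition}

The proof occupies Appendices~\ref{Block}--\ref{Gauss}. Its starting point is that one step of the dynamics contracts overlaps on average, whereas on a union of cycles it only permutes them. This forces all overlaps to be small. The remaining sum is then compared with a Gaussian integral.

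The determinant in Eq.~(\ref{eq:EZ}) is a product over the orbits of $T$ on pairs $\{s,t\}$. An orbit of length $p$ contributes $1\mp g^{2p}$, according to the sign $\pm$ accumulated along it. Within one interval of type $(l,\ve)$ there are $\lfloor l/2\rfloor$ orbits. Each has length $l$ and sign $+$, except that for even $l$ one has length $l/2$ and sign $\ve$. For a pattern with a single type, $1/\det(I-g^2T)$ therefore equals
\begin{equation}\label{eq:cl}
c_l^\ve=\begin{cases}(1-g^{2l})^{-(l-1)/2},& l\text{ odd},\\[2pt]
(1-g^{2l})^{-(l-2)/2}\,(1-\ve g^l)^{-1},& l\text{ even}.\end{cases}
\end{equation}
Between two intervals there are $\gcd(l_a,l_b)$ orbits, each of length $\mathrm{lcm}(l_a,l_b)$. Since $g<0.8$, a pattern of $k$ types whose lengths are all at least $l_0$ satisfies
\begin{equation}\label{eq:long}
\bigl|\ln\det(I-g^2T)\bigr|\le Ck^2\,(0.9)^{l_0}.
\end{equation}

\section{Cycles and the spectrum}\label{Spec}

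Let $\xi_1,\xi_2,\dots$ be independent real standard Gaussian variables, and put
\[
Y_k=\sqrt k\,\xi_k+\mathbf 1_{\{k\text{ even}\}}.
\]
Theorem~1.2 of Ref.~\cite{BCG}, applied to real entries, states that
\begin{equation}\label{eq:BCG}
\psi_n(z)=\det(I-zJ)\ \longrightarrow\ \psi(z)=\exp\Bigl(-\sum_{k\ge1}Y_k\frac{z^k}k\Bigr)
\end{equation}
in law, for the topology of locally uniform convergence in $|z|<1$. The traces $\tr J^k$ are polynomials in the Taylor coefficients of $\psi_n$, and
\[
\det(I-\ve g^lJ^l)=\prod_{\zeta^l=\ve}\psi_n(g\zeta).
\]
Hence, jointly with Eq.~(\ref{eq:BCG}), we have $\tr J^k\to Y_k$ and $\Lambda_l^\ve\to\mu_l^\ve$, where
\begin{equation}\label{eq:mu}
\mu_l^\ve=\frac{1-g^{2l}}{2l}\exp\Bigl(\sum_{j\ge1}\frac{(\ve g^l)^j}j\,Y_{jl}\Bigr).
\end{equation}

We now show that the presence of given cycles shifts the traces by deterministic amounts. Weighting by $Z$ turns out to be equivalent to weighting by a product of the variables in Eq.~(\ref{eq:mu}).

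\begin{proposition}\label{prop:trace}
For a fixed pattern, a fixed $K$ and a bounded continuous function $f$ on $\mathbb R^K$,
\begin{equation}\label{eq:mixed}
\E\bigl[Z\,f(\tr J,\dots,\tr J^K)\bigr]\ \longrightarrow\
\E\Bigl[f(Y_1,\dots,Y_K)\prod_a2l_a\,\mu_{l_a}^{\ve_a}\Bigr].
\end{equation}
\end{proposition}

\begin{proof}
Draw $X$ with probability proportional to the probability that it is realized. Then draw $J$ conditioned on $X$ being realized. The left side of Eq.~(\ref{eq:mixed}) is $\E Z$ times the mean of $f$ under this planted law. By Proposition~\ref{prop:mean}, $A(X)\to0$ in probability.

Given $X$, the conditioning concerns only $H=JX$. The action of $J$ on the orthogonal complement of the columns of $X$ is independent of $H$ and keeps its original law. We may therefore write
\[
J=G+(H-GX)X^+,\qquad X^+=(X^TX)^{-1}X^T,
\]
where $G$ is an unconditioned coupling matrix independent of $(X,H)$.

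The blocks of $H$ are independent given $X$, and each is conditioned on its own output. At $A=0$, the conditional mean of a block is $g$ times its output. There are finitely many possible outputs for a block, and the conditional moments are continuous at $A=0$. So, as $A(X)\to0$, the blocks of $H$ have means $g(XS)_b+o(1)$ and bounded second moments, uniformly in the block $b$. It follows that $X^+H\to gS$ in probability and that $\|H\|/\sqrt n$ is tight.

Next, $v^TG^jw\to0$ in probability for every $j\ge1$ and all unit vectors $v,w$ independent of $G$. To see this, replace $(v,w)$ by $(Ov,Ow)$, where $O$ is a uniformly random orthogonal matrix. This does not change the law. Given $G$, the mean is now $(v\cdot w)\,\tr G^j/n$ and the variance is $O(\|G\|^{2j}/n)$. Both tend to zero, because $\tr G^j$ and $\|G\|$ are tight.

Consequently the $M\times M$ matrices $\Theta_j=X^+G^j(H-GX)$ satisfy $\Theta_0\to gS$ and $\Theta_j\to0$ for $j\ge1$. In the expansion of $\tr J^k$, every term except $\tr G^k$ has the form $\tr(\Theta_{j_1}\cdots\Theta_{j_r})$ with $r+j_1+\dots+j_r=k$. Only $\tr\Theta_0^k$ survives. Thus
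\[
\tr J^k-\tr G^k\ \longrightarrow\ m_k:=g^k\,\tr S^k
\]
in probability under the planted law.

The law of $(Y_k+m_k)_{k\ge1}$ has density
\begin{equation}\label{eq:CM}
\exp\Bigl(\sum_k\frac{m_k\xi_k}{\sqrt k}-\frac12\sum_k\frac{m_k^2}k\Bigr)
\end{equation}
with respect to the law of $(Y_k)_{k\ge1}$. We must multiply this by $\lim\E Z=1/\det(I-g^2T)$.

Conjugation by $S^k$ has trace $\frac12[(\tr S^k)^2+\tr S^{2k}]$ on all symmetric matrices. On diagonal matrices it has trace $\sum_al_a\mathbf 1_{\{l_a\mid k\}}$. The difference is $\tr T^k$, and so
\[
-\ln\det(I-g^2T)=\sum_k\frac{g^{2k}}k\,\tr T^k
=\frac12\sum_k\frac{m_k^2}k+\sum_{k\text{ even}}\frac{m_k}k+\sum_a\ln(1-g^{2l_a}).
\]
The product of Eq.~(\ref{eq:CM}) with $\lim\E Z$ is therefore
\[
\exp\Bigl(\sum_k\frac{m_kY_k}k\Bigr)\prod_a(1-g^{2l_a}).
\]
Interval $a$ contributes $l_a(\ve_ag^{l_a})^j$ to $m_k$ if $k=jl_a$, and nothing otherwise. Hence this product equals $\prod_a2l_a\mu_{l_a}^{\ve_a}$.
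\end{proof}

\section{Statistical properties of attractors}\label{Att}

We first treat cycles of fixed length.

\begin{theorem}[Trace formula]\label{thm:trace}
Fix $L$, and let $N=(N_l^\ve)_{l\le L,\,\ve=\pm}$. The total variation distance between the conditional law of $N$ given $\mathcal G$ and the law of independent Poisson variables with means $\Lambda_l^\ve$ tends to zero in probability. The same holds if one conditions only on the eigenvalues of $J$.

In particular, $N$ converges in law to a vector whose entries, given $(Y_k)_{k\ge1}$, are independent Poisson variables with the means $\mu_l^\ve$ of Eq.~(\ref{eq:mu}).
\end{theorem}

\begin{proof}
Let $N^\omega$ be the vector of counts for the matrix $U_\omega^TJU_\omega$, so that $N^0=N$. Fix $\omega\in(0,\pi/2)$. By Eq.~(\ref{eq:Z}) and Proposition~\ref{prop:mean}, every moment of $(N,N^\omega)$ is bounded in $n$. So $(N,N^\omega,\psi_n)$ is tight, and every polynomial in the counts is uniformly integrable.

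Let $(\hat N,\hat N',\psi)$ be a subsequential limit. By Proposition~\ref{prop:trace}, the conditional factorial moments of $(\hat N,\hat N')$ given $(Y_k)_{k\ge1}$ are almost surely those of independent Poisson variables, with means $\mu_l^\ve$ in each of the two vectors. A product of Poisson laws is determined by its moments. This identifies the limit: the two networks have conditionally independent Poisson counts with the same means. The last assertion of the theorem follows.

To pass to $\mathcal G$, fix a vector $\mathbf k$ of nonnegative integers. Let $p_{\mathbf k}(\Lambda)$ be its probability under the product Poisson law with means $\Lambda_l^\ve$, and put
\[
V_\omega=\mathbf 1_{\{N^\omega=\mathbf k\}}-p_{\mathbf k}(\Lambda).
\]
The joint convergence just proved gives $\E[V_0V_\omega]\to0$ for each $\omega\in(0,\pi/2)$.

Conjugation by $U_\omega$ preserves the law of $J$ and every $\mathcal G$-measurable variable, including $\Lambda$. Also $U_\omega U_{\omega'}=U_{\omega+\omega'}$. Hence
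\[
\E[V_\omega\mid\mathcal G]=\E[V_0\mid\mathcal G],\qquad
\E[V_\omega V_{\omega'}]=\E[V_0V_{\omega'-\omega}].
\]
Take the $r$ angles $\omega_j=\pi j/(2r)$, $0\le j<r$. Jensen's inequality gives
\[
\E\bigl[\E[V_0\mid\mathcal G]^2\bigr]\le\E\Bigl[\Bigl(\frac1r\sum_jV_{\omega_j}\Bigr)^2\Bigr]\le\frac1r+o(1).
\]
Since $r$ is arbitrary, $\mathrm{Prob}(N=\mathbf k\mid\mathcal G)-p_{\mathbf k}(\Lambda)\to0$ in $L^2$ for every $\mathbf k$. The vector $\Lambda$ is tight, so this implies convergence in total variation. Finally, $\Lambda$ is a function of the eigenvalues, and convexity of the total variation distance gives the statement conditional on them.
\end{proof}

As an example, the number of fixed points converges in law to twice a Poisson variable whose mean is
\[
\mu_1^+\overset{\rm law}{=}\tfrac12e^{s\xi_1-s^2/2},\qquad s^2=-\ln(1-2/\pi).
\]
The probability that a large network has no fixed point tends to $\E e^{-\mu_1^+}\approx0.68$. A random map with reversal symmetry would give $e^{-1/2}\approx0.61$, although the mean number of fixed points is the same.

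Equation~(\ref{eq:main}) has a simple interpretation. Consider the linear chain $x\mapsto gJx+\text{Gaussian noise}$ on $\mathbb R^n$. The integral of its $l$-step transition density from $x$ to $\ve x$ is exactly $1/|\det(I-\ve g^lJ^l)|$. Up to the deterministic factor $1-g^{2l}$, the binary network thus produces short cycles at the rate of a linear network with gain $g$.

Because Theorem~\ref{thm:trace} is conditional on $\mathcal G$, it extends to weakly correlated couplings.

\begin{corollary}
Fix a real number $\kappa$, and put $\eta=\kappa/n$. Let $J$ be the centered Gaussian matrix with
\[
\E[J_{ij}J_{kl}]=(\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk})/n.
\]
Then Theorem~\ref{thm:trace} holds with the same $\Lambda_l^\ve$, and with $Y_2$ replaced by $Y_2+\kappa$ in Eq.~(\ref{eq:mu}).
\end{corollary}

\begin{proof}
The density of this law with respect to the uncorrelated one is
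\[
(1-\eta^2)^{-n(n-1)/4}(1+\eta)^{-n/2}\exp\Bigl(\frac{n\eta\,\tr J^2-n\eta^2\,\tr JJ^T}{2(1-\eta^2)}\Bigr).
\]
It is $\mathcal G$-measurable, so the conditional law of $N$ given $\mathcal G$ is unchanged. Under the uncorrelated law it converges, jointly with $\psi_n$, to $\exp[\kappa(Y_2-1)/2-\kappa^2/4]$, which has mean one. The densities are therefore uniformly integrable. Convergence in probability carries over to the correlated law, and the limit law of $\psi_n$ is tilted by this factor. The tilt shifts $Y_2$ by $\kappa$.
\end{proof}

The shift multiplies $\mu_1^\ve$ by $e^{\kappa/\pi}$ and $\mu_2^\ve$ by $e^{2\ve\kappa/\pi}$, and leaves the other means unchanged. These factors agree with the first-order complexities of Ref.~\cite{Hwang}.

We return to independent couplings and let the cycle length grow.

\begin{theorem}[Long cycles]\label{thm:long}
Fix $\theta<1/6$.

(i) Uniformly for $l\le n^\theta$, with $c_l^\ve$ as in Eq.~(\ref{eq:cl}),
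\[
\E N_l^\ve=\frac{c_l^\ve}{2l}\Bigl[1+O\Bigl(\frac{l^3\ln^3n}{\sqrt n}\Bigr)\Bigr].
\]

(ii) Let $l_0\to\infty$. Let $\mathcal I_1,\dots,\mathcal I_r$ be a fixed number of disjoint sets of types, depending on $n$, whose lengths lie in $[l_0,n^\theta]$. Suppose that each $\nu_j=\sum_{(l,\ve)\in\mathcal I_j}1/(2l)$ has a finite limit. Then the counts $W_j=\sum_{(l,\ve)\in\mathcal I_j}N_l^\ve$ converge in law to independent Poisson variables with means $\lim\nu_j$.

(iii) If $L\to\infty$ and $L\le n^\theta$, then
\[
\frac{\mathcal N(L)-\frac32\ln L}{\sqrt{\frac52\ln L}}
\]
converges in law to a standard Gaussian variable.
\end{theorem}

\begin{proof}
Part (i) is Proposition~\ref{prop:mean} for a pattern with one type.

Now take any disjoint sets $\mathcal I_j$ of types with lengths in $[l_0,n^\theta]$, and fix integers $k_1,\dots,k_r\ge0$. Write $(W)_k=W(W-1)\cdots(W-k+1)$. The product $\prod_j(W_j)_{k_j}$ is the sum of the quantity in Eq.~(\ref{eq:Z}) over all patterns made of $k_1$ types from $\mathcal I_1$, followed by $k_2$ types from $\mathcal I_2$, and so on. These patterns have $M\le n^{\theta'}$ for some $\theta'<1/6$. Equations~(\ref{eq:EZ}) and (\ref{eq:long}) give
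\begin{equation}\label{eq:fact}
\E\prod_j(W_j)_{k_j}=\bigl[1+O\bigl((0.9)^{l_0}+n^{-c}\bigr)\bigr]\prod_j\nu_j^{k_j},
\end{equation}
where the implied constant depends on the $k_j$. Part (ii) follows by the method of moments.

For (iii), take $l_0=\lceil(\ln L)^{1/4}\rceil$ and
\[
W_1=\sum_{l_0\le l\le L}N_l^+,\qquad W_2=\sum_{l_0\le l\le L/2}N_l^-.
\]
Both $\nu_1$ and $\nu_2$ equal $\frac12\ln L+O(\ln\ln L)$. The relative error in Eq.~(\ref{eq:fact}) is now smaller than every negative power of $\ln L$. So each joint moment of the variables $(W_j-\nu_j)/\sqrt{\nu_j}$ differs by $o(1)$ from its value for independent Poisson variables with means $\nu_j$. These two normalized counts therefore converge to independent standard Gaussian variables.

By (i), the nonnegative remainder $\mathcal N(L)-2W_1-W_2$ has mean $O(\ln\ln L)$, which is $o(\sqrt{\ln L})$. The result follows from $2\nu_1+\nu_2=\frac32\ln L+O(\ln\ln L)$ and $4\nu_1+\nu_2\sim\frac52\ln L$.
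\end{proof}

By symmetry, all states are equally likely to lie on a loop of a given type. Part (i) thus says that the first-return probability $\tilde P(l)$ of Ref.~\cite{TH} equals $2^{-n}c_l^+[1+o(1)]$ for $l\le n^\theta$. The first constants are $c_1^+=1$, $c_2^+\approx2.75$, $c_3^+\approx1.35$ and $c_4^+\approx2.01$, and $c_l^+$ tends to $1$ exponentially fast. Applying part (iii) at two values of $L$ gives the following statement about typical networks.

\begin{corollary}
For fixed $0<a<b<1/6$, the number of attractors with length between $n^a$ and $n^b$, divided by $\ln n$, converges in probability to $\frac32(b-a)$. In particular, for every $\epsilon>0$, with probability tending to one the network has at least $(\frac14-\epsilon)\ln n$ attractors, and one of them is longer than $n^{1/6-\epsilon}$.
\end{corollary}

\section{Conclusion}\label{Conc}

We have found the joint law of the numbers of short attractors in a fully asymmetric Gaussian network. It has two layers of randomness. The spectrum fixes the intensities through Eq.~(\ref{eq:main}), and everything else about the couplings contributes independent Poisson noise. The influence of the spectrum on the limiting intensities decays exponentially with the cycle length. For long cycles below $n^\theta$, $\theta<1/6$, the random-map law is recovered, with the coefficient $3/2$ that underlies the estimate of Ref.~\cite{TH}.

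We have not proved that this law continues up to an exponential cutoff. Our lower bound on the number of attractors is therefore logarithmic in $n$, while the predicted number is linear. The exponent $1/6$ comes from the Gaussian approximation of the overlap matrix, and we do not expect it to mark a change of behavior. Our results also do not identify the attractor reached from a random initial state. Both questions require control of orbits much longer than $n$ steps.

\appendix

\section{Output distribution of one block}\label{Block}

Consider a block of $d\in\{1,2\}$ neurons, with inputs $h_t\in\mathbb R^d$ and output $u=(u_1,\dots,u_M)$. Put
\[
\tau(u)=(u_s\cdot u_t)_{s<t}\in\mathbb R^D,\qquad \rho_A(u)=P_A(u)/P_0(u),
\]
and write $\E_0$ for averages at $A=0$. The overlaps of a configuration are sums over its blocks, $nA(X)=\sum_b\tau(X_b)$.

Under $P_0$ the vectors $u_t$ are independent and centered, with identity covariance. So $\tau$ is centered with covariance $d\,I$. For every $w\in\mathbb R^D$, the variable $\langle w,\tau\rangle$ is a polynomial of degree two in independent uniform signs. Hypercontractivity (Ref.~\cite{ODonnell}, Theorem~9.21) therefore gives
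\begin{equation}\label{eq:hyper}
\E_0|\langle w,\tau\rangle|^p\le C|w|^p,\qquad 2\le p\le6.
\end{equation}

\begin{lemma}\label{lem:block}
If $\|A\|_1$ is smaller than an absolute constant, then $\frac12\le\rho_A\le2$ and $\E_0\rho_A^2\le1+C|A|^2$. Moreover, $\ln\rho_A=g^2\langle A,\tau\rangle+r_A$, where
\[
|r_A|\le C\|A\|_1^2,\qquad \E_0r_A=-\tfrac d2g^4|A|^2+O(|A|^3),\qquad \E_0r_A^2\le C|A|^4 .
\]
The constants do not depend on $M$.
\end{lemma}

\begin{proof}
We have $\rho_A=\E_0[L_A\mid u]$, where $L_A$ is the likelihood ratio of the inputs,
\[
L_A=\det(I+A)^{-d/2}\exp\Bigl(\frac12\sum_{s,t}B_{st}\,h_s\cdot h_t\Bigr),\qquad B=I-(I+A)^{-1}.
\]
At $A=0$ and given $u$, the vectors $h_t$ are independent, $\E_0[h_t\mid u]=gu_t$, and $|h_t|^2$ has the $\chi^2_d$ law.

Replace $A$ by $zA$, with $z$ complex and $|z|\le1/(4\|A\|_1)$. The norm $\|\cdot\|_1$ is submultiplicative. The geometric series then shows that $|\ln\det(I+zA)|\le1/3$, and that $|B_{st}|\le\bar B_{st}$ for a symmetric matrix $\bar B$ that does not depend on $z$ and satisfies $\|\bar B\|_1\le1/3$. With $\beta_t=\sum_s\bar B_{st}$,
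\[
|L_{zA}|\le e^{1/3}\exp\Bigl(\frac12\sum_t\beta_t|h_t|^2\Bigr).
\]
The conditional mean of the right side is $e^{1/3}\prod_t(1-\beta_t)^{-d/2}\le\frac32e^{1/3}$. Hence $z\mapsto\rho_{zA}(u)$ is analytic and bounded by an absolute constant in this disc.

The derivative of $L_{zA}$ at $z=0$ is $L'=\sum_{s<t}A_{st}h_s\cdot h_t$. Cauchy's estimates give
\[
\rho_A=1+\rho'+\rho'',\qquad \rho'=g^2\langle A,\tau\rangle,\qquad
|\rho'|\le C\|A\|_1,\qquad|\rho''|\le C\|A\|_1^2 .
\]
This proves the pointwise bounds.

Gaussian integration gives $\E_0L_A^2=\det(I-A^2)^{-d/2}$ and $\E_0[L_AL']=\E_0[L'^2]=d|A|^2$. By Jensen's inequality, $\E_0\rho_A^2\le1+C|A|^2$ and
\[
\E_0\rho''^2\le\E_0(L_A-1-L')^2=\det(I-A^2)^{-d/2}-1-d|A|^2\le C|A|^4 .
\]
Put $\Delta=\rho_A-1$. Then $\E_0\Delta^2=dg^4|A|^2+O(|A|^3)$. Equation~(\ref{eq:hyper}) and $|\rho''|\le1$ give $\E_0\Delta^4\le C|A|^4$. The two moment estimates now follow from $\E_0\rho''=0$ and $r_A=\rho''-\Delta^2/2+O(|\Delta|^3)$.
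\end{proof}

\section{States on cycles are nearly orthogonal}\label{Local}

From here on $M\le n^\theta$ with $\theta<1/6$, so that $\delta=R^3/\sqrt n\to0$.

Two columns in the same frame have at most $n+1$ possible overlaps. For columns in different frames, each two-neuron block contributes $\pm2\cos\omega$ or $\pm2\sin\omega$ to their scalar product. Their overlap therefore takes at most $3(n+1)^2$ values, and its modulus is at most a constant $a_\omega<1$. Altogether, $A(X)$ takes at most $n^{2M^2}$ values. This factor is $e^{o(R^2)}$.

\begin{lemma}\label{lem:local}
The terms with $|A|>R/\sqrt n$ contribute at most $e^{-cR^2}$ to Eq.~(\ref{eq:sum}).
\end{lemma}

\begin{proof}
By the preceding count, it suffices to bound each probability $P_A(A(X')=TA)$ by $Ce^{-cR^2}$.

Write $\E_A$ for the average under $P_A$, and let $V=U_s^TU_t$. The inputs $(U_s^Th_s)_i$ and $(U_t^Th_t)_j$ have correlation $A_{st}V_{ij}$. Since $\vp$ is odd and is convex on $[0,1]$, and $\sum_{i,j}V_{ij}^2=n$,
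\begin{equation}\label{eq:contract}
\bigl|\E_AA(X')_{st}\bigr|=\frac1n\Bigl|\sum_{i,j}V_{ij}\,\vp(A_{st}V_{ij})\Bigr|\le\vp(|A_{st}|).
\end{equation}
We also use
\begin{equation}\label{eq:gap}
a-\vp(a)\ge c\,a\sqrt{1-a},\qquad 1-\vp(a)\le\sqrt{1-a}\qquad(0\le a\le1).
\end{equation}
The first inequality holds because $[a-\vp(a)]/(a\sqrt{1-a})$ is continuous and positive on $(0,1)$, with positive limits at both ends. The second is the elementary bound $\arccos a\le\frac\pi2\sqrt{1-a}$.

\emph{Case 1: $a:=\|A\|_\infty>R/\sqrt n$.} Choose $s,t$ with $|(TA)_{st}|=a$. Then the output overlap of this pair must have modulus $a$, although its input overlap satisfies $|A_{st}|\le a$. Note that $T$ maps pairs with equal frames to pairs with equal frames.

If the frames of $s$ and $t$ differ, then $a\le a_\omega$. Hoeffding's inequality for the sum over blocks, together with Eqs.~(\ref{eq:contract}) and (\ref{eq:gap}), bounds the probability by $2e^{-cna^2}\le2e^{-cR^2}$.

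If the frames agree, then $a\le1-2/n$. Suppose that $(TA)_{st}=a$, the other sign being symmetric. In their common frame, the two outputs disagree in a binomial number of coordinates, with success probability at least $v=[1-\vp(a)]/2$. This number must equal $n(1-a)/2$. Chernoff's bound and Eq.~(\ref{eq:gap}) give a probability of at most
\[
\exp\Bigl(-\frac{n[a-\vp(a)]^2}{8v}\Bigr)\le e^{-cna^2\sqrt{1-a}}\le e^{-c\min(R^2,\sqrt n)}=e^{-cR^2}.
\]

\emph{Case 2: $\|A\|_\infty\le R/\sqrt n<|A|$.} Now $\|A\|_1\le M^2R/\sqrt n\le\delta$, so Lemma~\ref{lem:block} applies. Let $w=TA/|A|$, a unit vector. The event in question requires $\langle w,A(X')\rangle=|A|$. By Eq.~(\ref{eq:contract}) and $\vp'(0)<0.7$, the mean of this quantity is at most $0.7|A|$.

The variable $n\langle w,A(X')\rangle$ is a sum of independent terms $\langle w,\tau(X'_b)\rangle$. Each is bounded by $2M$, and has second moment at most $4$ because $\rho_A\le2$. Also $M|A|\le M^2R/\sqrt n\le\delta$. Bernstein's inequality gives a probability of at most
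\[
\exp\Bigl(-\frac{cn|A|^2}{1+M|A|}\Bigr)\le e^{-cR^2}.\qedhere
\]
\end{proof}

\section{Gaussian evaluation of the overlap sum}\label{Gauss}

We complete the proof of Proposition~\ref{prop:mean}. The case $M=1$ is immediate, since then $\E Z=1$, so assume $M\ge2$. Let $X$ be a uniformly random configuration, and define
\[
y=\sqrt n\,A(X),\qquad \Phi(y)=g^2\langle y,Ty\rangle-\tfrac12g^4|y|^2 .
\]
Since $T$ is orthogonal, $\Phi(y)\le\beta|y|^2/2$ with $\beta=2g^2-g^4<1$.

\emph{Step 1: reduction to a quadratic weight.} Fix a possible overlap matrix $A$ with $|A|\le R/\sqrt n$. Then $\|A\|_1\le2R^2/\sqrt n$, and we can apply Lemma~\ref{lem:block}. Under $P_0$, the sum $\sum_br_A(X'_b)$ has independent terms bounded by $CR^4/n$. Its variance is at most $CR^4/n$, and its mean is $-\frac n2g^4|A|^2+O(\delta)$.

By Bernstein's inequality, for each constant $C_1$ there is a constant $C_2$ such that the set
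\[
\mathcal E_A=\Bigl\{X':\ \Bigl|\sum_br_A(X'_b)+\frac n2g^4|A|^2\Bigr|>C_2\delta\Bigr\}
\]
satisfies $P_0(\mathcal E_A)\le2e^{-C_1R^2}$. By the Cauchy--Schwarz inequality and the bound on $\E_0\rho_A^2$,
\[
P_A(\mathcal E_A)\le e^{CR^2}P_0(\mathcal E_A)^{1/2}.
\]
Choose $C_1$ so large that the sums of $P_A(\mathcal E_A)$ and of $e^{R^2}P_0(\mathcal E_A)$ over these matrices $A$ are both at most $e^{-R^2}$.

Now let $X$ satisfy $|y|\le R$ and $XS\notin\mathcal E_{A(X)}$. Since $\sum_b\tau((XS)_b)=nTA(X)$,
\[
2^{nM}P_{A(X)}(XS)=\prod_b\rho_{A(X)}\bigl((XS)_b\bigr)=e^{\Phi(y)+O(\delta)}.
\]
The other configurations with $|y|\le R$ contribute at most $e^{-R^2}$, both to Eq.~(\ref{eq:sum}) and to the average of $e^{\Phi(y)}$, by the choice of $C_1$. With Lemma~\ref{lem:local} we obtain
\begin{equation}\label{eq:step1}
\E Z=[1+O(\delta)]\;\E_0\bigl[e^{\Phi(y)};\,|y|\le R\bigr]+O(e^{-cR^2}).
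\end{equation}

\emph{Step 2: Gaussian replacement.} Let $\gamma$ be a standard Gaussian vector in $\mathbb R^D$. Suppose that a smooth function $f$ satisfies $|\nabla f|\le CR$, and that its second and third derivatives are bounded by $C$ as multilinear forms. We claim that
\begin{equation}\label{eq:lind}
\E_0e^{f(y)}=[1+O(\delta)]\;\E e^{f(\gamma)}.
\end{equation}

The vector $y$ is the sum of the independent vectors $\tau(X_b)/\sqrt n$. Replace them one at a time by centered Gaussian vectors with the same covariances. Let $v$ be either version of the current summand, and condition on the sum $w$ of the others. The Taylor expansion of $e^{f(w+v)}$ to second order in $v$ has the same mean for both versions. Along the segment from $w$ to $w+v$ we have $f\le f(w)+CR|v|$ and $|\nabla f\cdot v|\le|\nabla f(w)\cdot v|+C|v|^2$. The remainder is therefore at most
\[
Ce^{f(w)}e^{CR|v|}\bigl(|\nabla f(w)\cdot v|^3+|v|^3+|v|^6\bigr).
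\]
For both versions of $v$, the following estimates hold:
\[
\E|\nabla f(w)\cdot v|^6\le C(R/\sqrt n)^6,\qquad
\E|v|^p\le C(M/\sqrt n)^p\quad(p\le12),\qquad
\E e^{2CR|v|}=O(1).
\]
The first uses Eq.~(\ref{eq:hyper}), and the last uses $RM/\sqrt n\to0$. By the Cauchy--Schwarz inequality, the mean remainder is at most $Ce^{f(w)}\delta/n$. Also $\E e^{f(w+v)}\ge\frac12e^{f(w)}$ by Jensen's inequality. Each replacement thus changes the average by a factor $1+O(\delta/n)$. There are at most $n$ replacements, which proves Eq.~(\ref{eq:lind}).

\emph{Step 3: the Gaussian integral.} Since $|y|^2-2\Phi(y)=|Ty-g^2y|^2$,
\[
\Gamma:=\E e^{\Phi(\gamma)}=\frac1{|\det(T-g^2I)|}=\frac1{\det(I-g^2T)}\ge2^{-D}.
\]
As $D\le M^2=o(R^2)$, an additive error $O(e^{-cR^2})$ is also $O(\delta\Gamma)$.

Let $\chi:[0,\infty)\to[0,1]$ be a fixed smooth function that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put
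\[
f_1(y)=\Phi(y)\,\chi(|y|^2/R^2),\qquad f_2(y)=f_1(y)+1-\chi(2|y|^2/R^2).
\]
Both functions satisfy the assumptions of Step 2. They equal $\Phi$ for $|y|^2\le R^2/2$, and they are at most $1+\beta|y|^2/2$ everywhere. Moreover,
\[
\E\bigl[e^{\beta|\gamma|^2/2};\,|\gamma|^2>R^2/2\bigr]\le e^{-(1-\beta)R^2/8}\Bigl(\frac2{1-\beta}\Bigr)^{D/2}\le e^{-cR^2}.
\]
Equation~(\ref{eq:lind}) therefore gives $\E_0e^{f_i(y)}=[1+O(\delta)]\Gamma$ for $i=1,2$.

Finally, $f_2\ge f_1$ everywhere and $f_2=f_1+1$ for $|y|\ge R$. Hence
\[
(e-1)\,\E_0\bigl[e^{f_1(y)};\,|y|>R\bigr]\le\E_0e^{f_2(y)}-\E_0e^{f_1(y)}=O(\delta\Gamma).
\]
Since $f_1=\Phi$ for $|y|\le R$, the average in Eq.~(\ref{eq:step1}) equals $[1+O(\delta)]\Gamma$. This proves Eq.~(\ref{eq:EZ}). The last assertion of Proposition~\ref{prop:mean} follows from Lemma~\ref{lem:local} and $\Gamma\ge2^{-D}$. \qed

\end{document}
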